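# MAJORITY VOTES CAN REPLACE THE NETWORK IN MULTI-AGENT BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the bandit model of Shahrampour, Rakhlin, and Jadbabaie. In each round, $N$ cooperative players vote on $K$ arms, the winner is played and announced, and each player privately receives an independent reward in $[0,1]$ from her own distribution. Regret is measured against the best arm on average over the players. The known guarantee requires a connected network and grows with the inverse of its spectral gap. We show that the network is unnecessary. If the players know their indices, have private coins, and break ties by a fixed public order, then voting alone achieves regret $O(K+\sqrt{KT/N})$ at every horizon $T$. When the best arm is unique, the same algorithm has regret $O\big(\sum_{k\ge2}(\Delta_k+\log(e+T/K)/(N\Delta_k))\big)$, where the $\Delta_k$ are the gaps, and it attains the exact asymptotic constant of an optimal learner that sees all rewards. The hidden constants are universal. For $T\ge K$, the worst-case rate is optimal even for such a learner. We also prove that deterministic players who send no messages cannot achieve the gap-dependent bound.

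***Index Terms—*** Multi-armed bandits, multi-agent learning, majority vote, implicit communication.

## 1. INTRODUCTION

In a stochastic multi-armed bandit (MAB), a learner repeatedly selects an arm and sees the reward of that arm only. Its *regret* is the expected loss relative to the best arm. For a single learner, both the worst-case rate and the asymptotic constant on each instance are known [1–3], and one algorithm can attain both [4, 5].

Shahrampour, Rakhlin, and Jadbabaie [6] introduced a collective version of the problem. A group must use one arm at a time, its members value the arms differently, and the arm is chosen by vote. In their algorithm, `d-UER`, the players average their observations over a connected network with spectral gap $\gamma$. Their main theorem bounds the regret by

$$\sum_{k=2}^K4\max\Big\{\frac{12\log T}{N\Delta_k},\,Nd\Big\}+\frac{2\pi^2}{3}K\sum_{k=2}^K\Delta_k+\text{a further network term},\tag{1}$$

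where $d\ge 2/\gamma$. This bound is at least $8N(K-1)/\gamma$, so it deteriorates for large groups even on a complete graph.

We remove the network terms and the network itself. The outcome of each vote is public, and it can carry information. The difficulty is that every vote is also a play. In a large group, a central learner tries a clearly inferior arm only a constant number of times. To match this, the players must evaluate such an arm while playing it a constant number of times, however large $N$ is.

Our algorithm, Elimination by Voting (`EV`), does so with randomized ballots. It assumes independent bounded rewards, known player indices, private coins, and a public tie-breaking order. It does not know the horizon. Its worst-case regret matches that of a central learner up to a universal factor. When the best arm is unique, it replaces all additive terms of (1) by $O(\sum_k\Delta_k)$. It also replaces the asymptotic coefficient $48/(N\Delta_k)$ by the optimal one, which is at most $1/(2N\Delta_k)$.

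**Related Work:** The closest work is [6]. Moradipari et al. [7] extend it to linear bandits, with the action of a random player replacing the vote, and their bound also depends on the spectrum of the network. In a related line of work, each player pulls her own arm. For identical rewards, [8] obtains the centralized rate plus a spectral term. Heterogeneous rewards are treated in [9–11]. For example, the individual bound of [11] has leading term $\sum_k64\log T/(N\Delta_k)$, plus terms that grow with $N$ and with the inverse algebraic connectivity. These results need a connected underlying graph. The models of [8–11] have no public vote, so our theorem does not contradict their lower bounds.

Several of our tools have precedents. Signaling through actions appears in [12, 13]. Randomizing signs so that a majority follows the mean is used in distributed optimization [14, 15]. We use the knockout tournament of [16], elimination against an approximately best arm as in [17], and confidence schedules and horizon squaring in the style of [3, 18]. Our certification step follows the double explore-then-commit idea [19], with a multi-player form of the duality in [20]. Our contribution is a voting scheme whose entire signaling cost is absorbed in the centralized regret bound, uniformly in $N$, $K$, $T$, and the gaps.

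**Notation**

| Symbol | Meaning |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $x\lesssim y$ | $x\le Cy$, where $C$ is a universal constant that may change between lines |
| $\sigma$ | $N^{-1/2}$ |
| $\kappa$ | $10^{-4}$ |
| $\mathrm{KL}$, $\mathrm{kl}$ | Relative entropy, and its Bernoulli version |

## 2. PROBLEM FORMULATION

There are $N\ge1$ players and $K\ge2$ arms. At time $t$, arm $k$ offers player $i$ a reward $X_{i,t}(k)\in[0,1]$ with law $\nu_{i,k}$ and mean $\mu_i(k)$. Rewards are independent across players, arms, and time. The value of arm $k$ is $\mu(k):=\frac1N\sum_i\mu_i(k)$. For the analysis only, we number the arms so that $\mu(1)\ge\dots\ge\mu(K)$, and we set $\Delta_k:=\mu(1)-\mu(k)$.

In each round every player votes for an arm, and the arm $I_t$ with the most votes is played. Player $i$ then observes $I_t$ and $X_{i,t}(I_t)$, as in `d-UER`. She sees neither the other ballots nor the tally. Ties are left unspecified in [6]; we resolve them by a fixed public order of the arms. If $n_T(k)$ counts the plays of arm $k$ up to time $T$, the regret is

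$$\mathbf R_T:=\sum_{k=2}^K\Delta_k\,\mathbb E[n_T(k)].\tag{2}$$

Every round counts, including initialization and signaling.

Our benchmark is a *central learner*, who chooses $I_t$ and sees all $N$ rewards of that arm. It can simulate any algorithm on any network. Its asymptotic regret is governed by

$$D_k:=\inf\Big\{\sum_{i=1}^N\mathrm{KL}(\nu_{i,k},\nu_i'):\ \frac1N\sum_{i=1}^N\int x\,d\nu_i'(x)>\mu(1)\Big\},$$

where the $\nu_i'$ are laws on $[0,1]$ and $\inf\emptyset=\infty$. The Pinsker and Jensen inequalities give $D_k\ge2N\Delta_k^2$.

**Network Structure:** The network is arbitrary and may have no edges, since our players send no messages. Each player knows $N$, $K$, and her own index, and has private coins. No shared randomness is needed.

## 3. ELIMINATION BY VOTING

To *play* an arm means that everyone votes for it. All branching below depends only on past outcomes, so the players stay synchronized. We use two ways of extracting information from votes.

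**Average.** The players hold private numbers and learn their mean to a prescribed accuracy, using votes between two arms. Lemma 1 gives the cost, and its proof gives the protocol.

**Duel$(a,b,\theta,n)$** compares arm $a$, with a bonus $\theta\ge0$, against arm $b$. If $\theta>1$, it returns $a$ at once. Otherwise there are two cases.

- If $n\le N$, repeat the following $n$ times. Play $a$ and then $b$, giving player $i$ rewards $x_i$ and $y_i$. Then hold a vote in which she chooses $a$ with probability
$$\tfrac12+\tfrac18(x_i-y_i+\theta),\tag{3}$$
and $b$ otherwise. Return $a$ if it wins more than half of these $n$ votes, and $b$ otherwise.
- If $n>N$, play each of the two arms $n$ times. Apply Average, on these two arms and with accuracy $1/n$, to the players' differences of empirical means. Return $a$ if the result plus $\theta$ is nonnegative, and $b$ otherwise.

**Lemma 1.** *(a) If the private numbers lie in $[-M,M]$ and $0<\eta\le M$, Average gives all players the same estimate of their mean, with error at most $\eta$. It takes a deterministic number $O(\log(2N)\log(2M/\eta))$ of rounds.*

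*(b) Duel$(a,b,\theta,n)$ takes a deterministic number $O(n)$ of rounds and plays only $a$ and $b$. Let $d=\mu(a)+\theta-\mu(b)$. The probability of returning $b$ when $d>0$, or $a$ when $d<0$, is at most $2\exp(-\kappa Nnd^2)$.*

*Proof.* See Section 5.1. □

Up to constants, $O(n)$ rounds therefore compare two arms as well as $Nn$ pooled samples would. We build three procedures from duels.

**Knockout$(A,n)$** runs a fixed single-elimination bracket on the set $A$ and returns its *champion*. Stage $s=0,1,\dots$ uses duels with bonus $0$ and sample size $n_s=\lceil(3/2)^sn\rceil$. All byes occur in stage $0$, which leaves a power of two of arms. A singleton is returned without any play.

**Prune$(A,n,\ell)$**, for $\ell\ge1$, sets $c=\text{Knockout}(A,n)$ and $\varepsilon=\sigma\sqrt{\ell/(\kappa n)}$. It returns $c$ together with every $k\in A\setminus\{c\}$ that wins Duel$(k,c,\varepsilon,n)$.

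**Pad$(A,w)$**, for $w=2^p$, sets $A^0=A$ and computes $A^{s+1}=\text{Prune}(A^s,2^s,p-s+1)$ for $s=0,\dots,p$. It then plays the last champion $w|A|$ times and returns nothing. Its purpose is to spend time cheaply between high-confidence eliminations, which keeps logarithms out of the worst-case bound.

---

**Algorithm 1: Elimination by Voting (`EV`)**

**Initialization:** Play each arm $k$ once, and let player $i$ store her reward $Y_i(k)$. Then set $c_0=\text{Knockout}([K],1)$.

**For** $L=1,2,4,8,\dots$, run an epoch of exactly $K2^L$ rounds, interrupting whatever is running when it ends.

- If $L<L_0$, run Eliminate$(L)$.
- If $L\ge L_0$, run Certify$(L)$. If it aborts, run Eliminate$(L)$.

**Eliminate$(L)$:**

1. *Screen.* Let $\theta=\sigma\sqrt{L/\kappa}$. If $\theta>1$, set $A_0=[K]$. Otherwise, for each $k\ne c_0$, hold one vote (3) with $a=k$, $b=c_0$, $x_i=Y_i(k)$, and $y_i=Y_i(c_0)$. Let $A_0$ consist of $c_0$ and the arms that beat it.
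2. For $r=0,1,\dots$: if $|A_r|=1$, play its arm from now on. Otherwise execute *level* $r$: run Pad$(A_r,L2^r)$, and then set $A_{r+1}=\text{Prune}(A_r,2^r,L)$.

---

The screen uses stored rewards, so an arm that loses its screening vote is not played by Eliminate at all. This prevents the term $\sum_k\Delta_k$ from being paid again in each epoch.

Certify is needed only for the exact asymptotic constant. The threshold $L_0=L_0(N,K)\ge2$ is specified in Section 5.4. A *test* is a rational vector $\tau=(\lambda,b_1,\dots,b_N)$ with $\lambda>0$ and all $b_i>1$. Its score at a reward vector $x$ is

$$\psi^\tau(x,m):=\sum_{i=1}^N\Big[\log\big(\lambda(b_i-x_i)\big)+1-\lambda(b_i-m)\Big].\tag{4}$$

Enumerate the tests, starting with $(1,2,\dots,2)$. Let $\mathcal T_L$ contain those among the first $\lceil\log L\rceil$ for which $\lambda$, $1/\lambda$, all $b_i$, and all $1/(b_i-1)$ are at most $L$.

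Each arm has a *record* of reward vectors, initially empty and kept across epochs. Each player stores her own coordinate. Let $G_k^\tau(j,m)$ be the sum of (4) over the first $j$ entries of the record of arm $k$. It is a sum of privately known numbers, so Average can evaluate it.

---

**Algorithm 2: Certify$(L)$**

Set $B=\lceil\sqrt L\rceil$ and $\delta=L^{-1/8}$. Calls to Average use a fixed pair of arms.

1. Play each arm $B$ times. Compute its pooled empirical mean to accuracy $\delta/8$, and call the result $\hat\mu(k)$. Let $f$ maximize $\hat\mu$, and put $\hat\Delta_k=\hat\mu(f)-\hat\mu(k)$. Abort if $\hat\Delta_k<\delta$ for some $k\ne f$.
2. Play $f$ for $L^2$ rounds. Compute the pooled mean of these rewards to accuracy $\delta/8$, and subtract $\delta$ to obtain $m$.
3. Set $j_k=Q_k=0$ for $k\ne f$. Repeat the following, where $t$ is the current round.
   - If $Q_k\ge\log t+\sqrt L$ for all $k\neq f$, play $f$ once.
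   - Otherwise take the first $k$ that violates this. Abort if $j_k+B>L/(N\hat\Delta_k^2)$. If not, increase $j_k$ by $B$, and play $k$ as needed to extend its record to length $j_k$. Then set $Q_k$ to $\max_{\tau\in\mathcal T_L}G_k^\tau(j_k,m)$, computed to accuracy $1$.

---

**Theorem 2.** *In the model of Section 2, there is a universal constant $C$ such that, for every instance and every $T\ge1$, the regret of `EV` satisfies*

$$\mathbf R_T\le C\sum_{k=2}^K\Delta_k+C\min\left\{\sum_{k=2}^K\frac{\log(e+T/K)}{N\Delta_k},\ \sqrt{\frac{KT}{N}}\right\}.\tag{5}$$

*The first entry of the minimum is infinite if $\Delta_2=0$. If $\Delta_2>0$, then also*

$$\limsup_{T\to\infty}\frac{\mathbf R_T}{\log T}\le\sum_{k=2}^K\frac{\Delta_k}{D_k}\le\sum_{k=2}^K\frac1{2N\Delta_k}.\tag{6}$$

*Proof.* See Sections 5.2–5.5. □

For $T\ge2$, the bound (5) never exceeds a universal multiple of (1), and it can be far smaller. Take constant gaps and $N\ge\log T$. Then (1) is at least of order $KN$ on a complete graph and $KN^3$ on a cycle, and it does not apply to a disconnected graph. The bound (5) is $O(K)$ in all three cases. In particular, the linear regret anticipated in [6] for disconnected networks can be avoided.

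Theorem 2 concerns a new algorithm and says nothing further about `d-UER`. We have not optimized $C$ or $L_0$, and both are large. The explicit bound (1) may therefore be numerically smaller for small groups at moderate horizons.

## 4. LOWER BOUNDS

### 4.1. The Value of Communication

The next result shows that no network can improve the constant in (6). For $T\ge K$, no network can improve the worst-case rate by more than a universal factor either.

**Proposition 3.** *Consider any central learner.*

*(a) Suppose that $\mathbf R_T=o(T^\alpha)$ for every $\alpha>0$ on every instance with a unique best arm. Then $\liminf_T\mathbf R_T/\log T\ge\sum_{k\ge2}\Delta_k/D_k$ on every such instance.*

*(b) For $T\ge K$, some instance has $\mathbf R_T\ge\frac12\sum_k\Delta_k=\frac{K-1}2$, and some instance has $\mathbf R_T\ge\frac1{32}\sqrt{KT/N}$.*

*Proof.* These are the classical arguments [1, 2, 21], applied to vector observations. If two instances differ only at arm $k$, the chain rule and data processing give

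$$\mathbb E[n_T(k)]\sum_i\mathrm{KL}(\nu_{i,k},\nu'_{i,k})\ge\mathrm{kl}\Big(\frac{\mathbb E[n_T(k)]}T,\frac{\mathbb E'[n_T(k)]}T\Big).\tag{7}$$

For (a), take an alternative from the definition of $D_k$. Since $\mathrm{kl}(p,q)\ge(1-p)\log\frac1{1-q}-\log2$, the right side of (7) is at least $(1-o(1))\log T$. Now take the infimum over alternatives and use (2).

For (b), let a uniformly random arm pay everyone $1$, and let the others pay $0$. It is found within $t$ rounds with probability at most $t/K$. The average regret is thus at least $\sum_{t\le K}(1-t/K)=(K-1)/2$.

Next, let all rewards be Bernoulli$(1/2)$, and choose $k$ with $\mathbb E[n_T(k)]\le T/K$. Raise every player's mean on this arm by $\epsilon=\frac18\sqrt{K/(NT)}$. The left side of (7) is at most $3NT\epsilon^2/K=3/64$. Pinsker's inequality gives $\mathbb E'[n_T(k)]\le3T/4$, so the new instance has regret at least $\epsilon T/4$. □

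### 4.2. The Value of Private Coins

**Proposition 4.** *Let $K=2$, $T\ge1$, $\eta=2^{-2^T}$, and $N\ge2/\eta$. For every deterministic algorithm without messages, some instance has $\Delta_2\ge\eta/4$ and $\mathbf R_T\ge T\Delta_2/2$.*

For $N=\eta^{-3}$, the right side of (5) is $O(\Delta_2)$ on this instance. Deterministic players therefore miss (5) by a factor at least of order $\log\log N$.

*Proof.* Let arm $b$ always pay $1/2$, and let arm $a$ always pay $x_i$ to player $i$. The value $x_i$ determines her ballot after each of the $2^T-1$ public histories of length less than $T$. She thus has at most $1/(2\eta)$ distinct behaviors. By pigeonhole, each of $[0,\frac12]$ and $[\frac12,1]$ contains a pair of values, at distance at least $\eta$, on which she behaves identically.

Switch the players one at a time from the first pair to the second. At some point, the average of the midpoints of the pairs is within $1/(2N)\le\eta/4$ of $1/2$. Giving everyone the larger value of her pair makes $a$ better by at least $\eta/4$. Giving everyone the smaller value makes $b$ better by at least $\eta/4$. The plays coincide in these two instances, so at least half are suboptimal in one of them. □

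## 5. APPENDIX: PROOF OF THE UPPER BOUNDS

The purpose of each round is fixed before its rewards are seen. We may therefore draw in advance independent tables of rewards and coins: one for $Y$, one for the initial knockout, one for each record, and one for each call of Certify or Eliminate. Rewards received during signaling votes are discarded.

### 5.1. Proof of Lemma 1

**(a)** In a vote between $a$ and $b$, arm $a$ wins exactly when it receives at least $h$ ballots, for a known $h\in\{\lceil N/2\rceil,\lfloor N/2\rfloor+1\}$. Split the players into two groups of size at most $\lceil N/2\rceil$.

Suppose that each member of a group $H$ holds a bit. For $s\in[|H|]$ we have $0\le h-s\le N-|H|$. Let the members vote for $a$ exactly when their bit is $1$, and let exactly $h-s$ designated outsiders vote for $a$. The outcome reveals whether the bits sum to at least $s$. Binary search, padded to $\lceil\log_2(N+1)\rceil$ rounds, finds the sum.

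Do this for both groups and for each binary digit of the integers $\lfloor(x_i+M)/\eta\rfloor$, where $x_i$ is the number held by player $i$. Their sum determines the mean to accuracy $\eta$.

**(b)** The duration follows from (a), since $\log^2(2n)\lesssim n$. If $\theta>1$, then $d>0$ and the answer is correct. We may also assume $Nnd^2\ge6400$, because otherwise the claimed bound exceeds $1$.

Let $n>N$. Then $1/n\le|d|/2$, so an error requires the mean of $Nn$ independent variables in $[-1,1]$ to deviate by $|d|/2$ in a given direction. By Hoeffding's inequality, this has probability at most $e^{-Nnd^2/8}$.

Let $n\le N$. The $n$ votes are i.i.d. Within one vote, the ballots are independent Bernoulli variables with means in $[1/4,3/4]$. Their sum has mean $N/2+Nd/8$ and variance $v\in[3N/16,N/4]$. Put $z=\sqrt N|d|/4$, and note that $z\ge20/\sqrt N$. Let $q$ be the probability of the wrong outcome in one vote. That outcome requires the sum to equal $N/2$ or lie on its wrong side.

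For independent centered variables $\xi_i$ with total variance $v$, the Berry–Esseen theorem [22] bounds the Kolmogorov distance between $\sum_i\xi_i/\sqrt v$ and the standard normal law $\Phi$ by $0.8\,v^{-3/2}\sum_i\mathbb E|\xi_i|^3$. Here this is at most $0.8/\sqrt v\le2/\sqrt N\le z/10$. Together with Hoeffding's inequality, we get

$$q\le\min\{\Phi(-z)+z/10,\ e^{-z^2/2}\}.$$

If $z\le2$, concavity gives $\Phi(z)\ge\frac12+0.23z$, so $q\le\frac12-\frac z8$. If $z>2$, then $4q\le4e^{-z^2/2}\le e^{-z^2/16}$. In both cases $q\le1/2$ and $4q(1-q)\le e^{-z^2/16}$. By the Chernoff bound, at least half of the votes are wrong with probability at most

$$(4q(1-q))^{n/2}\le e^{-Nnd^2/512}.\qquad\square$$

### 5.2. Pruning and Padding

For a nonempty set of arms $A$, define

$$g(A):=\min_{k\in A}\Delta_k,\qquad S(A):=\sum_{k\in A}(\Delta_k-g(A)).$$

The *excess* of a procedure run on $A$ is the sum of $\Delta_{I_t}-g(A)$ over its rounds. Each term is nonnegative, because only arms of $A$ are played.

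**Lemma 5.** *Let $A'=\mathrm{Prune}(A,n,\ell)$, with champion $c$, and write $x_k=\Delta_k-g(A)$.*

*(a) $\mathbb E x_c\lesssim\sigma/\sqrt n$.*

*(b) The call, including its knockout, lasts $O(n|A|)$ rounds and has expected excess $\lesssim nS(A)+\sigma|A|\sqrt n$.*

*(c) $\mathbb E S(A')\le\mathbb E\sum_{k\in A'}x_k\lesssim\sigma|A|\sqrt{\ell/n}$.*

*(d) Any fixed best arm of $A$ is dropped with probability at most $2e^{-\ell}$, and $\mathbb E[g(A')-g(A)]\lesssim e^{-\ell}\sigma/\sqrt n$.*

*(e) There is a universal $C_1$ such that, if $1\in A$, $\Delta_k>0$, and $n\ge C_1\ell\sigma^2/\Delta_k^2$, then $\mathbb P(k\in A')\le1/2$.*

*Proof.* We repeatedly use

$$\sup_{y\ge0}2ye^{-\kappa Nny^2}\lesssim\sigma/\sqrt n.\tag{8}$$

By Lemma 1 and (8), the winner of a stage-$s$ duel between $a$ and $b$ has expected $x$-value at most $\min\{x_a,x_b\}+C\sigma/\sqrt{n_s}$. Now take any sub-bracket and follow the path from its best arm to its root. Since $\sum_sn_s^{-1/2}\lesssim n^{-1/2}$, the winner of the sub-bracket has expected $x$-value at most the smallest $x$-value in it plus $C\sigma/\sqrt n$. This proves (a).

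The participants of stage $s\ge1$ have won disjoint sub-brackets of at least $2^{s-1}$ arms each. Bounding each minimum by an average, their $x$-values have expected sum at most $2^{1-s}(S(A)+C\sigma|A|/\sqrt n)$. This also holds for $s=0$. A duel at stage $s$ lasts $O((3/2)^sn)$ rounds, so both duration and excess sum geometrically with ratio $3/4$. The final duels against $c$ last $O(n|A|)$ rounds and have excess $\lesssim n\sum_{k\in A}(x_k+x_c)$. This proves (b).

For the remaining claims, condition on $c$. If $y=x_k-x_c-\varepsilon>0$, then $k$ survives with probability at most $2e^{-\kappa Nny^2}$. By (8), every $k\in A$ satisfies

$$x_k\,\mathbb P(k\in A'\mid c)\le x_c+\varepsilon+C\sigma/\sqrt n,$$

which gives (c).

A best arm of $A$ other than $c$ has $d\ge\varepsilon$ in its duel with $c$. It is thus dropped with probability at most $2e^{-\ell}$. In that case $g(A')-g(A)\le x_c$, so (a) gives (d).

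For (e), choose $C_1$ so that $\varepsilon\le\Delta_k/4$ and, by (a) and Markov's inequality, $\mathbb P(x_c>\Delta_k/4)\le1/4$. When $x_c\le\Delta_k/4$, we have $y\ge2\varepsilon$, and $k$ survives with probability at most $2e^{-4\ell}\le1/4$. □

**Lemma 6.** *Pad$(A,w)$ lasts between $w|A|$ and $Cw|A|$ rounds. Its expected excess is $\lesssim S(A)+\sigma|A|\sqrt w$.*

*Proof.* The duration follows from Lemma 5(b). By parts (b) and (c) of that lemma, the expected excesses of the calls to Prune, each relative to its own input, sum to at most

$$CS(A)+C\sigma|A|\sum_{s=0}^p2^{s/2}\sqrt{p-s+2}\ \lesssim\ S(A)+\sigma|A|\sqrt w.$$

By part (a), the final plays have expected excess $\lesssim\sigma|A|\sqrt w$ relative to $A^p$. Measuring everything relative to $A$ adds at most $Cw|A|(g(A^p)-g(A))$. By part (d),

$$\mathbb E[g(A^p)-g(A)]\lesssim\sigma\sum_{s=0}^pe^{-(p-s)}2^{-s/2}\lesssim\sigma/\sqrt w.\qquad\square$$

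### 5.3. The Regret of Eliminate

**Lemma 7.** *For any deterministic $u\le K2^L$, the expected regret of the first $u$ rounds of Eliminate$(L)$ is*

$$\lesssim\ \sigma K\sqrt L+\min\Big\{\sigma\sqrt{Ku},\ \sum_{k=2}^K\frac{\sigma^2L}{\Delta_k}\Big\}.$$

*Proof.* Let the procedure run forever, keeping $A_r$ constant once it is a singleton.

*The screen.* The table $Y$ is independent of $c_0$. Given $c_0$, each arm is therefore admitted with the same probability as in Prune$([K],1,L)$ with that champion. The proofs of Lemma 5(c,d) use only these marginal probabilities. Hence

$$\mathbb E\sum_{k\in A_0}\Delta_k\lesssim\sigma K\sqrt L,\qquad\mathbb Eg(A_0)\lesssim\sigma e^{-L},\qquad\mathbb P(1\notin A_0)\le2e^{-L}.\tag{9}$$

Each screening vote plays either $c_0$ or an admitted arm. The screen thus costs at most $K\Delta_{c_0}+\sum_{k\in A_0}\Delta_k$, whose expectation is $\lesssim\sigma K\sqrt L$.

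*The levels.* The regret of each later round is $g(A_r)$ plus its excess, where $A_r$ is the current set. By (9) and Lemma 5(d), $\mathbb E\sup_rg(A_r)\lesssim\sigma e^{-L}$. The terms $g(A_r)$ therefore contribute $\lesssim u\sigma e^{-L}\le\sigma K$.

Let $J_r$ be the event that level $r$ is executed and starts within the first $u$ rounds. It is determined before that level starts, and $J_r\subseteq J_{r-1}$. By Lemmas 5(b) and 6, the conditional expected excess of the whole level is $\lesssim2^rS(A_r)+\sigma|A_r|\sqrt{L2^r}$. For $r\ge1$, Lemma 5(c) gives

$$2^r\,\mathbb E[\mathbf 1_{J_r}S(A_r)]\le2^r\,\mathbb E[\mathbf 1_{J_{r-1}}S(A_r)]\lesssim\sigma\sqrt{L2^{r-1}}\,\mathbb E[\mathbf 1_{J_{r-1}}|A_{r-1}|].$$

For $r=0$ we use (9). The total expected regret is thus $\lesssim\sigma K\sqrt L+V$, where

$$V:=\sigma\sum_{r\ge0}\sqrt{L2^r}\ \mathbb E[\mathbf 1_{J_r}|A_r|].$$

*The worst-case bound.* On $J_r$ with $r\ge1$, the previous padding has finished. It took at least $L2^{r-1}|A_r|$ rounds, so

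$$|A_r|\le\min\{K,\ 2u/(L2^r)\}.\tag{10}$$

Split the sum defining $V$ at $L2^r=u/K$. Both parts are geometric, and $V\lesssim\sigma K\sqrt L+\sigma\sqrt{Ku}$.

*The gap-dependent bound.* Assume $\Delta_2>0$. By (9) and Lemma 5(d), $\mathbb P(1\notin A_r)\le2(r+1)e^{-L}$. On $J_r$ we have $|A_r|\le2K2^{L-r}$, by (10) if $r\ge1$ and trivially if $r=0$. The events $\{1\notin A_r\}$ therefore contribute to $V$ at most

$$C\sigma K\sqrt L\,(2/e)^L\sum_r(r+1)2^{-r/2}\lesssim\sigma K\sqrt L.$$

On $J_r\cap\{1\in A_r\}$ we have $|A_r|\ge2$, so $|A_r|\le2\sum_{k\ge2}\mathbf 1\{1,k\in A_r\}$. Let $r_k$ be the least $r\ge0$ with $2^r\ge C_1L\sigma^2/\Delta_k^2$. Lemma 5(e) yields $\mathbb P(1,k\in A_r)\le\min\{1,2^{r_k-r}\}$. The contribution of arm $k$ to $V$ is thus

$$\lesssim\sigma\sqrt{L2^{r_k}}\lesssim\sigma\sqrt L+\sigma^2L/\Delta_k.$$

Summing over $k$ completes the proof. □

### 5.4. The Regret of Certify

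Write $X(k)=(X_1,\dots,X_N)$ for a reward vector of arm $k$.

**Lemma 8.** *(a) Every test satisfies $\mathbb E\exp\psi^\tau(X(1),\mu(1))\le1$.*

*(b) If $\Delta_k>0$ and $D<D_k$, some test satisfies $\mathbb E\psi^\tau(X(k),\mu(1))>D$.*

*Proof.* By independence and $y\le e^{y-1}$, the expectation in (a) is

$$\prod_i\lambda(b_i-\mu_i(1))\,e^{1-\lambda(b_i-\mu(1))}\le\exp\Big(\lambda\sum_i(\mu(1)-\mu_i(1))\Big)=1.$$

For (b), it suffices to find real parameters with $\lambda>0$ and $b_i\ge1$. Indeed, a small increase of the $b_i$ does not decrease the logarithms in (4) and changes the other terms only slightly. Once all $b_i>1$, the expected score is continuous in $\tau$, so we can pass to rationals.

If $\mu(1)=1$, take $b_i=1+1/\lambda$. The expected score is $\sum_i\mathbb E\log(1+\lambda(1-X_i))$, which tends to infinity with $\lambda$ because $\mu(k)<1$.

Let $\mu(1)<1$. For $\lambda>0$, put

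$$b_i=\inf\{b>1:\mathbb E[1/(b-X_i)]\le\lambda\}.$$

The expectation is continuous and strictly decreasing in $b>1$, with limit $0$. Hence $b_i$ is continuous in $\lambda$ and tends to infinity as $\lambda\to0$. Moreover, $\mathbb E[1/(b_i-X_i)]\le\lambda$, with equality if $b_i>1$.

Let $\nu_i'$ have density $1/(\lambda(b_i-x))$ with respect to $\nu_{i,k}$, with any missing mass placed at $1$. Mass can be missing only if $b_i=1$, in which case $\nu_{i,k}(\{1\})=0$. Consequently,

$$\int x\,d\nu_i'=b_i-1/\lambda,\qquad\mathrm{KL}(\nu_{i,k},\nu_i')=\mathbb E\log(\lambda(b_i-X_i)).$$

As $\lambda\to0$, the density tends uniformly to $1$, so the mean tends to $\mu_i(k)$. As $\lambda\to\infty$, the mean is at least $1-1/\lambda\to1$. For some $\lambda$, these means therefore average to $\mu(1)$.

For this $\lambda$, the non-logarithmic terms of (4) cancel, and the expected score equals $\sum_i\mathrm{KL}(\nu_{i,k},\nu_i')$. This sum is at least $D_k$. To see this, mix each $\nu_i'$ with a point mass at $1$ of weight $\epsilon$. The result is admissible for $D_k$, and the sum increases by at most $-N\log(1-\epsilon)$, which vanishes as $\epsilon\to0$. □

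Let $E_L$ be the event that step 1 of Certify$(L)$ gives $|\hat\mu(k)-\mu(k)|\le\delta/4$ for all $k$. Call a play *regular* if it extends a record in an epoch where $E_L$ holds. Let $Z_k(T)$ be the length of the record of arm $k$ at time $T$.

**Lemma 9.** *There is $L_0=L_0(N,K)$ with the following properties.*

*(a) For $L\ge L_0$, we have $L^{4/5}\le L/N$ and $L^{5/4}\le\sigma2^{L/4}$. Certify$(L)$ makes at most $\min\{L^{5/4},3L/(N\Delta_k^2)\}$ regular plays of arm $k\ge2$. The expected number of its other suboptimal plays is at most $L^{4/5}$.*

*(b) If $\Delta_2>0$, then $\sum_LL\,\mathbb P(\mathrm{Certify}(L)\text{ aborts})<\infty$, and $\limsup_T\mathbb EZ_k(T)/\log T\le1/D_k$ for each $k\ge2$.*

*Proof.* **(a)** Hoeffding's inequality gives $\mathbb P(E_L^c)\le2Ke^{-L^{1/4}/32}$. It also shows that, except with probability $2e^{-L^{7/4}}$, step 2 (if reached) gives

$$\mu(f)-2\delta\le m\le\mu(f).\tag{11}$$

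In step 3 we always have $j_k\le L/(N\hat\Delta_k^2)\le L^{5/4}$. If $E_L$ holds and step 1 does not abort, then $f=1$ and $\Delta_k\le\hat\Delta_k+\delta/2\le\frac32\hat\Delta_k$. This bounds the regular plays. The other suboptimal plays are of three kinds.

First come step 1 and the calls to Average. Each $Q_k$ is updated at most $L^{3/4}$ times. An update evaluates at most $\lceil\log L\rceil$ averages of numbers of size $O(L^4)$, each to accuracy $1/N$. By Lemma 1, the first kind comprises $O(KL^{3/4}\log^3(NL))$ rounds.

Second come the samples of step 2 and the record extensions, when $E_L$ fails. These number at most $L^2+KL^{5/4}$.

Third come the plays of $f\ne1$ in step 3. The score is increasing in $m$. Under (11), such a play at time $t$ therefore requires

$$\max_{\tau\in\mathcal T_L}\sup_jG_1^\tau(j,\mu(1))\ge\log t+\sqrt L-1.$$

By Lemma 8(a), $\exp G_1^\tau(j,\mu(1))$ is a nonnegative supermartingale in $j$ that starts at $1$. By Ville's inequality, its supremum is at least $y$ with probability at most $1/y$. The displayed event thus has probability at most $\lceil\log L\rceil e^{1-\sqrt L}/t$.

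Summing over the $K2^L$ rounds of the epoch, the three kinds have expected total at most

$$CKL^{3/4}\log^3(NL)+2K(L^2+KL^{5/4})e^{-L^{1/4}/32}+2K2^Le^{-L^{7/4}}+\lceil\log L\rceil e^{1-\sqrt L}\big(1+\log(K2^L)\big).$$

This depends only on $N,K,L$, and it is $o(L^{4/5})$ as $L\to\infty$. We choose $L_0\ge2$ so that, for all $L\ge L_0$, it is at most $L^{4/5}$ and the two numerical inequalities in (a) hold.

**(b)** Constants in this part may depend on the instance. For each $k\ge2$, fix $D_k'\in[N\Delta_k^2,D_k)$ and a corresponding test $\tau_k$ from Lemma 8(b). Call epoch $L$ *good* if $E_L$ holds, (11) does not fail, and

$$G_k^{\tau_k}(j,\mu(1)-2\delta)\ge jD_k'\qquad\text{for all }j\ge B\text{ and }k\ge2.$$

For large $L$, the increments of each of these sums are i.i.d. and bounded, and their mean exceeds $D_k'$ by a fixed amount. Hoeffding's inequality and a union bound over $j$ show that an epoch fails to be good with probability $O(e^{-cL^{1/4}})$, for some $c>0$.

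Consider a good epoch with $L$ large. Then $\tau_k\in\mathcal T_L$, step 1 does not abort, $f=1$, and $Q_k\ge j_kD_k'-1$ at every check in step 3. If arm $k$ is selected at time $t$, it follows that

$$j_k+B\le\frac{\log t+\sqrt L+1}{D_k'}+B.\tag{12}$$

Within the epoch, $\log t\le L\log2+O(1)$. The right side of (12) is thus at most $(\log2+o(1))L/(N\Delta_k^2)$. Since $|\hat\Delta_k-\Delta_k|\le\delta/2$ and $\log2<1$, this is less than $L/(N\hat\Delta_k^2)$. Large good epochs therefore never abort, which proves the first claim.

Records are reused, so $Z_k(T)$ is at most the largest value of $j_k$ reached by time $T$. Every epoch begun by then has $L=O(\log T)$. Use (12) in large good epochs, and $j_k\le L^{5/4}$ in the others. The latter contribute $O(1)$ in expectation, so

$$\mathbb EZ_k(T)\le\frac{\log T}{D_k'}+O(\sqrt{\log T}).$$

Divide by $\log T$, let $T\to\infty$, and then let $D_k'\uparrow D_k$. □

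### 5.5. Proof of Theorem 2

If $T\le K$, then $\mathbf R_T\le\sum_k\Delta_k$. Assume $T>K$. By Lemma 5(b), initialization costs $\lesssim\sum_k\Delta_k+\sigma K$. Its length is deterministic, and so are all epoch boundaries.

Let $\Lambda$ be the parameter of the epoch containing $T$, with $\Lambda=1$ during initialization. If $\Lambda\ge2$, the previous epoch is complete, so $T\ge K2^{\Lambda/2}$. In all cases,

$$\Lambda\lesssim\log(e+T/K),\qquad K\Lambda\lesssim T,\qquad K2^{\Lambda/2}\le2T.\tag{13}$$

Let $u_L$ be the number of rounds of epoch $L$ up to time $T$. Eliminate$(L)$ runs for at most $u_L$ of these rounds, so Lemma 7 applies with $u=u_L$. Sums over $L$ run over powers of two.

*Gap-dependent bound.* Assume $\Delta_2>0$. Lemmas 7 and 9(a), with $L^{4/5}\le L/(N\Delta_2)$, give

$$\mathbf R_T\lesssim\sum_{k\ge2}\Delta_k+\sigma K\sqrt\Lambda+\sum_{k\ge2}\frac{\sigma^2\Lambda}{\Delta_k}.$$

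The middle term is absorbed by the others, since $\sigma K\sqrt\Lambda\le2(K-1)\sigma\sqrt\Lambda\le\sum_{k\ge2}(\Delta_k+\sigma^2\Lambda/\Delta_k)$. Now apply (13).

*Worst-case bound.* The same lemmas give

$$\mathbf R_T\lesssim\sum_{k\ge2}\Delta_k+\sigma K\sqrt\Lambda+\sigma\sum_{L\le\Lambda}\sqrt{Ku_L}+\sigma K2^{\Lambda/4}.$$

The lengths of the completed epochs grow at least geometrically, and every $u_L$ is at most $T$. Hence $\sum_L\sqrt{u_L}\lesssim\sqrt T$. By (13), each of the last three terms is $\lesssim\sigma\sqrt{KT}$. This proves (5).

*Asymptotic bound.* Fix an instance with $\Delta_2>0$. Initialization and the epochs with $L<L_0$ cost $O(1)$.

Certify starts at deterministic times and reads none of the tables used by Eliminate. The event that Certify$(L)$ aborts is therefore independent of the run of Eliminate$(L)$. By Lemmas 7 and 9(b), all runs that follow an abort have total expected regret $\sum_LO(L)\,\mathbb P(\mathrm{Certify}(L)\text{ aborts})=O(1)$.

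By Lemma 9(a), the plays of Certify that do not extend a record cost at most $\sum_{L\le\Lambda}L^{4/5}$ in expectation. Therefore

$$\mathbf R_T\le\sum_{k\ge2}\Delta_k\,\mathbb EZ_k(T)+O\big((\log T)^{4/5}\big).$$

Lemma 9(b) and $D_k\ge2N\Delta_k^2$ give (6). □
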